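# Universality of Mixed Nash Equilibria for Equilibrium Problems with Shared Complementarity Constraints, and the Limits of Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study mixed Nash equilibria of equilibrium problems with equilibrium constraints (EPECs) whose leaders share a P-matrix linear complementarity system. We call such a problem elementary if it has two leaders, strategy sets $[0,1]$, linear objectives, the identity as its matrix, and rational data. We prove that elementary problems are universal. The mixed equilibria of any game on $[0,1]^N$ with computable continuous costs are reproduced exactly, as conditional distributions, by the equilibria of one elementary problem. We also characterize the sets of conditional distributions and costs that arise in this way. They are the effectively compact sets that contain a nonempty connected effectively closed subset. For coercive elementary problems, each smoothed game with a rational parameter has a finitely supported equilibrium that can be computed exactly. Nevertheless, the original problem may have no computable equilibrium, no stopping rule guarantees proximity to an equilibrium cost, and convergence can violate any prescribed computable rate.

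**keywords:** Equilibrium problem with equilibrium constraints, P-matrix linear complementarity problem, mixed Nash equilibrium, smoothing approximation, universality, computability.

## 1 Introduction

In a multi-leader-follower game, several leaders act simultaneously, each anticipating the response of the same followers. When this response is described by a complementarity system, the game is an equilibrium problem with equilibrium constraints (EPEC). A basic question is how far its equilibria can be described and computed.

Hu and Fukushima [16] considered a shared linear complementarity problem (LCP) with a P-matrix. They smoothed its solution function as in [3] and used multi-epiconvergence [13] to show that a limit of global equilibria of the smoothed games is a global equilibrium of the EPEC. Smoothing has been developed further in [14, 15]. Pure equilibria exist under convexity or potential assumptions [14, 19], but not in general [23]. Mixed equilibria always exist when the strategy sets are compact [11], and the convergence statement remains true for them.

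One may therefore hope to solve EPECs in mixed strategies. When the leaders have linear objectives and *separate* followers, Carvalho et al. [2] indeed give a finite algorithm for an exact mixed equilibrium. In this paper, we show that a *shared* system changes the situation completely. It suffices to consider two leaders with scalar strategies, linear objectives, the identity matrix and rational data. We call these EPECs elementary, and prove the following.

1. Every game on $[0,1]^N$ with computable continuous costs is simulated exactly by an elementary EPEC, whose number of complementarity constraints is bounded in terms of $N$ alone. We characterize all sets of equilibrium outcomes of elementary EPECs (Theorem 4.5 and Corollary 4.6).
2. There is a sharp threshold. Consider the ratio of the two leaders' coefficients in each constraint that involves both. If these ratios have a common absolute value, a finitely supported rational equilibrium exists (Proposition 3.2). Any two nonzero rational ratios of different absolute values give universality.
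3. The smoothed games of a coercive elementary EPEC can be solved exactly, but the passage to the limit cannot be made effective (Theorem 5.2).

For comparison, the equilibrium cost sets of bimatrix games are the nonempty finite unions of rectangles [20]. Finite games with more players are universal for semialgebraic sets [6, 24], and their equilibria can always be approximated in distance [10]. Glicksberg and Gross [12] constructed games on the square with complicated solutions. Noncomputability is known for games with unbounded integer moves [18], and for fixed points of general computable maps [22] (see also [1]). An elementary EPEC, however, is a continuous piecewise linear game on the unit square, specified by finitely many rational numbers.

Our proof uses the Davis-Putnam-Robinson-Matiyasevich theorem [7], Miller's description of computable fixed point sets [21], and a three-dimensional construction of Brattka et al. [1]. It also uses self-similar measures [17] and the matching pennies device for merging players [4, 5]. The main new step is to express an arbitrary computable map, with measures as values, by finitely many piecewise linear incentives.

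The negative results concern exact mixed equilibria and the distance to them. Profiles with small regret remain computable, and the existence of a pure equilibrium of an elementary EPEC is decidable by quantifier elimination. Our instances are specially constructed, and we make no claim about generic data.

Section 2 gives the background. Section 3 shows which conditions on measures an elementary EPEC can impose. Section 4 proves universality, and Section 5 applies it to smoothing. Section 6 gives examples, and Section 7 concludes.

Notations: We write $a^+=\max\{a,0\}$ and $\mathbb N=\{0,1,\dots\}$. The set of Borel probability measures on $[0,1]$ is $\mathcal P$, and $\delta_s$ is the unit mass at $s$. The mass of a nonnegative measure $\tau$ is $|\tau|$, and its image under a map $T$ is $T_*\tau$. For a compactly supported finite signed measure $\zeta$ on $\mathbb R$, we put
$$U_\zeta(t)=\int (t-s)^+\,d\zeta(s),$$
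so that $U_\zeta''=\zeta$ in the sense of distributions. Piecewise linear functions are continuous, with finitely many pieces and rational data.

## 2 Preliminaries

### 2.1 EPECs and Mixed Nash Equilibria

Leader $\nu=1,\dots,N$ solves
$$
\begin{aligned}
&\underset{x^\nu,\,y}{\text{minimize}} && \theta_\nu(x^\nu,x^{-\nu},y)\\
&\text{subject to} && x^\nu\in X^\nu,\qquad 0\le y\ \perp\ My+\textstyle\sum_{j=1}^N K_jx^j+q\ge0,
\end{aligned}\tag{1}
$$
where $X^\nu$ is nonempty and compact, $\theta_\nu$ is continuous, and $M\in\mathbb R^{m\times m}$ is a P-matrix. The LCP has a unique solution $y(x)$. Hence (1) is the game with costs $\Theta_\nu(x)=\theta_\nu(x,y(x))$ [16].

Fischer-Burmeister smoothing with parameter $\mu>0$ requires each of the $m$ complementary products to equal $\mu^2$.

**Proposition 2.1.** [3] *The smoothed system has a unique solution $y_\mu(x)$, and $\|y_\mu(x)-y(x)\|\le C\mu$ with $C$ independent of $x$ and $\mu$.*

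The smoothed game has costs $\Theta_{\nu,\mu}(x)=\theta_\nu(x,y_\mu(x))$.

A *profile* is a tuple $\sigma=(\sigma_1,\dots,\sigma_N)$ of probability measures on the sets $X^\nu$. Costs extend to profiles by integration against the product measure. Thus the followers respond to the realized strategies. A profile is a *mixed Nash equilibrium*, or simply an *equilibrium*, if each $\sigma_\nu$ is concentrated on the global minimizers of $\Theta_\nu(\cdot,\sigma_{-\nu})$. Its *cost vector* is $(\Theta_\nu(\sigma))_{\nu=1}^N$.

### 2.2 Computability

We use the standard notions of [25]. A point of $\mathbb R^d$ or $\mathbb R^{\mathbb N}$ is *computable* if an algorithm approximates any given coordinate to any given accuracy. A map is *computable* if an algorithm does this for its value, using approximations to its argument. Computable maps are continuous.

A set is *effectively closed* if its complement is the union of a recursively enumerable family of open rational boxes, each restricting finitely many coordinates. It is *effectively compact* if, in addition, its coordinates are uniformly bounded. We identify measures with their moment sequences, so these notions apply to $\mathcal P$ with the weak topology.

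Computable images of effectively compact sets are effectively compact. On an effectively compact domain, computable preimages of effectively closed sets are effectively closed. If a computable function is strictly positive on an effectively compact set, an algorithm can verify this and find a positive lower bound.

A *computable game* has finitely many players, rational polytopes as strategy sets, and computable costs. Problem (1) is such a game when its data are rational, the $X^\nu$ are polytopes, and the $\theta_\nu$ are polynomials.

**Proposition 2.2.** [7] *For each $k$ there is an integer polynomial $p$ with the following property. From a program enumerating $R\subseteq\mathbb N^k$, one can compute $e\in\mathbb N$ such that $a\in R$ if and only if $p(e,a,b)=0$ for some tuple $b$ of natural numbers.*

**Proposition 2.3.** [21] *A subset of $[0,1]^d$ is the fixed point set of a computable map $f:[0,1]^d\to[0,1]^d$ if and only if it is effectively closed and contains a nonempty connected effectively closed subset.*

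We also use the computability of the Brouwer fixed point index. This holds for a computable map on a finite union of rational boxes with no fixed point on the boundary [1, 21].

## 3 Elementary EPECs and Systems of Measures

**Definition 3.1.** Problem (1) is *elementary* if $N=2$, $X^1=X^2=[0,1]$, $M=I$, $\theta_\nu=(c^\nu)^Ty$, and all data are rational. Its costs are
$$\Theta_\nu(x)=\sum_{i=1}^m c_i^\nu\big(-q_i-(K_1)_ix^1-(K_2)_ix^2\big)^+.\tag{2}$$
Its *ratios* are the numbers $(K_1)_i/(K_2)_i$, over the rows where both entries are nonzero. It is *coercive* if $\sum_i c_i^\nu(-(K_\nu)_i)^+>0$ for $\nu=1,2$, that is, if $\Theta_\nu$ has positive slope in $x^\nu$ for large $x^\nu$.

We first treat the case of a single absolute ratio.

**Proposition 3.2.** *If all ratios of an elementary EPEC have the same absolute value, then it has a finitely supported equilibrium with rational atoms and weights.*

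*Proof.* Let $\kappa$ be this absolute value, or $1$ if there are no ratios. Put $s=\kappa x^1$ and $t=x^2$. The kinks of (2) lie on lines $s=a$, $t=a$ or $t\pm s=a$. Choose an integer $L\ge1$ such that $\kappa$ and all these numbers $a$ belong to $\mathbb Z/L$.

Restrict $s$ and $t$ to $\mathbb Z/L$. The resulting bimatrix game has a rational equilibrium. Against a grid strategy of the rival, each leader's cost is affine between consecutive grid points. Hence no deviation off the grid is profitable. $\square$

From now on, we fix rational numbers $\kappa_1,\kappa_2$ with $0<|\kappa_2|<|\kappa_1|$, and put
$$\rho=\kappa_2/\kappa_1,\qquad \gamma=\rho^2\in(0,1).$$
A *kernel* is a function $h(t-s)+h'(t-\rho s)$, where $h$ and $h'$ are two piecewise linear functions. Every rational affine function of $(s,t)$ is a kernel.

A *block game* is a two-player game with strategy sets $A\times[0,1]$ and $B\times[0,1]$, where $A$ and $B$ are finite. We call the sets $\{a\}\times[0,1]$ and $\{b\}\times[0,1]$ its *blocks*, and require both costs to be kernels on each pair of blocks.

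**Lemma 3.3.** *From a block game one can compute a coercive elementary EPEC, with ratios in $\{\kappa_1,\kappa_2\}$, that has the same equilibria and cost vectors. Here each leader's blocks are identified affinely with disjoint subintervals of $[0,1]$, by increasing maps in the case of leader 1. The number $m$ is bounded in terms of the numbers of blocks and of linear pieces.*

*Proof.* Label the blocks by positive integers, and put $\hat s=Ra+s$ and $\hat t=R^2b+t$. Take the integer $R$ large. Then the ranges of $\hat t-\hat s$ on different pairs of blocks are disjoint, and so are the ranges of $\hat t-\rho\hat s$. By linear interpolation between these ranges, each cost extends to a single function
$$G_\nu=H_\nu(\hat t-\hat s)+H'_\nu(\hat t-\rho\hat s)$$
on $\mathbb R^2$, with $H_\nu$ and $H'_\nu$ piecewise linear.

Put $x^1=\frac12+\eta\hat s$ and $x^2=\frac12-\kappa_1\eta\hat t$. For small rational $\eta>0$, the union $D_\nu$ of leader $\nu$'s blocks lies in $[0,1]$. The two arguments in $G_\nu$ are affine functions of $\kappa_1x^1+x^2$ and $\kappa_2x^1+x^2$, respectively. Define
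$$\Theta_\nu=G_\nu+\Lambda\operatorname{dist}(x^\nu,D_\nu),$$
where the rational number $\Lambda$ exceeds the Lipschitz constants of $G_1$ and $G_2$.

A piecewise linear function of an affine form $\ell$ is a rational combination of $1=1^+$ and functions $(\pm\ell+a)^+$. Thus $\Theta_\nu$ has the form (2), with the stated ratios, and it is coercive. Every point outside $D_\nu$ is strictly dominated by a nearest point of $D_\nu$. The two games therefore have the same equilibria. $\square$

Next we consider conditions on finitely many unknown nonnegative finite measures $\tau_k$ on $[0,1]$. A *test* is an inequality
$$\sum_k\int\varphi_k(s,t)\,d\tau_k(s)\le\chi\qquad\text{for all }t\in[0,1],$$
where the $\varphi_k$ are kernels and $\chi$ is rational. A *system* is a finite family of tests. Its *size* is the total number of unknowns, tests and linear pieces.

A condition is *expressible* if it is equivalent to the solvability of a system for some auxiliary unknowns. We also require that, when the condition holds, the auxiliary unknowns can be chosen with total mass at most $C(1+\sum_k|\tau_k|)$. In every construction below, the system and $C$ can be computed from the data.

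A map $T(s)=\gamma^ks+a$, with $k\in\mathbb N$ and $a\in\mathbb Q$, is called *admissible*. A *term* is a finite rational linear combination of images of unknowns under admissible maps.

**Lemma 3.4.** *The following conditions are expressible.*

*(a) A rational linear equation or inequality among masses and first moments.*

*(b) For a term $\zeta$, the condition $\zeta=0$, and the condition $U_\zeta\ge0$ on $[0,1]$.*

*(c) $\tau=z\delta_0$ for some $z\ge0$. We then call $\tau$ a scalar unknown and identify it with $z$.*

*(d) $\tau$ is Lebesgue measure on $[0,1]$.*

*(e) $z=\int s^2\,d\tau$, where $z$ is a scalar unknown.*

*Proof.* (a) Affine functions are kernels.

(b) First let $\zeta$ be a combination of images under rational affine maps $T$ of slope $1$ or $\rho$. For each integer $l$, the function $(t+l-T(s))^+$ is a kernel. Hence $U_\zeta\ge0$ on $[l,l+1]$ is a test. Imposing both signs on an interval whose interior contains all the sets $T[0,1]$ gives $\zeta=0$.

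Now $V(s)=\frac12+\rho(s-\frac12)$ maps $[0,1]$ into itself. We can thus introduce $V_*\tau,V^2_*\tau,\dots$ successively as auxiliary unknowns. Every admissible map is a translate of an iterate of $V$, so the general case follows.

(c) Impose $\int s\,d\tau=0$.

(d) Write $\gamma=a/b$ with positive integers $a,b$. Impose $|\tau|=1$ and
$$\frac1b\sum_{j=0}^{b-1}\big(s\mapsto\gamma(s+j)\big)_*\tau=\frac1a\sum_{j=0}^{a-1}(s\mapsto s+j)_*\tau .$$
For Lebesgue measure, both sides are the uniform distribution on $[0,a]$. Integrating $s^k$ determines the $k$th moment of a solution from the lower ones, since $\gamma^k\ne1$ for $k\ge1$. So the solution is unique.

(e) Choose finitely many admissible maps $T_j(s)=\gamma s+a_j$ of $[0,1]$ into itself whose images cover $[0,1]$. Introduce unknowns $\omega_j$ with
$$\sum_j(T_j)_*\omega_j=\tau+\gamma^2\sum_j\omega_j.\tag{3}$$
Integrating $s^2$ in (3) gives
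$$\int s^2\,d\tau=\sum_j\int(2\gamma a_js+a_j^2)\,d\omega_j .$$
By (a), we may equate $z$ with the right side.

It remains to solve (3). Partition $[0,1]$ into Borel sets $Q_j\subseteq T_j[0,1]$, and let $\Psi=T_j^{-1}$ on $Q_j$. Put $\omega=\sum_{k\ge0}\gamma^{2k}\Psi^k_*\tau$ and $\omega_j=\Psi_*(\omega|_{Q_j})$. Then both sides of (3) equal $\omega$, and $\sum_j|\omega_j|=|\tau|/(1-\gamma^2)$. $\square$

The next lemma compresses infinitely many inequalities into one system.

**Lemma 3.5.** *Let $S\subseteq[0,1]^D$ be nonempty and effectively compact. For $i=1,\dots,D$, let $z_i(t)$ be either a scalar unknown, constant in $t$, or $U_\tau(t)$ for an unknown probability measure $\tau$. Then the condition*
$$(z_1(t),\dots,z_D(t))\in\operatorname{conv}S\qquad\text{for all }t\in[0,1]\tag{4}$$
*is expressible, by a system whose size is bounded in terms of $D$ and $\rho$.*

*Proof.* *Step 1: polynomial inequalities.* Put $z_0=1$. Let $R$ consist of the pairs $(a,a')\in\mathbb N^{D+1}\times\mathbb N^{D+1}$ such that $\sum_{i=0}^D(a_i-a_i')z_i>0$ for all $z\in S$. This set is recursively enumerable. By Proposition 2.2, it is the projection of the zero set of an integer polynomial $p(n)$, where $n=(a,a',b)\in\mathbb N^L$. Both $L$ and $\deg p$ are bounded in terms of $D$. Define
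$$P_0(n)=a_0-a_0'+(a_0'+\dots+a_D')\,p(n)^2,\qquad P_i(n)=a_i-a_i'\quad(i\ge1).$$
We claim that
$$z\in\operatorname{conv}S\iff\sum_{i=0}^DP_i(n)z_i\ge0\quad\text{for all }n\in\mathbb N^L.\tag{5}$$

Let $z\in\operatorname{conv}S$. If $p(n)=0$, the inequality holds because $(a,a')\in R$. Otherwise it holds because $p(n)^2\ge1$ and $z\in[0,1]^D$.

If $z\notin\operatorname{conv}S$, some integer affine function is positive on $S$ and negative at $z$. Its coefficients give a pair in $R$, and hence a zero $n$ of $p$ at which the inequality fails.

*Step 2: localization.* If $z_i$ is constant, put
$$\zeta_i=z_i(\delta_{-1}-\delta_0-\delta_1+\delta_2).$$
If $z_i=U_\tau$, introduce the mean $\bar s$ of $\tau$ as a scalar unknown, and put
$$\zeta_i=\tau-(2-\bar s)\delta_1+(1-\bar s)\delta_2.$$
With the constant $1$ also introduced as a scalar unknown, these are terms.

In both cases $U_{\zeta_i}=z_i$ on $[0,1]$. Moreover, $U_{\zeta_i}$ vanishes outside $(-1,2)$ and is affine on $[-1,0]$ and on $[1,2]$. By (5), condition (4) is therefore equivalent to
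$$\sum_{i=0}^DP_i(n)U_{\zeta_i}\ge0\ \text{ on }\mathbb R\qquad\text{for all }n\in\mathbb N^L.\tag{6}$$

*Step 3: superposition.* Choose $k$ with $3\gamma^k<1/(L+1)$. The admissible maps
$$T_j(s)=\gamma^k(s+1)+\frac{j}{L+1},\qquad j=0,\dots,L,$$
send $[-1,2]$ into disjoint subintervals of $[0,1]$. Put
$$T^n=T_L^{n_L}\circ\dots\circ T_1^{n_1}\circ T_0 .$$
Each of these words ends with its only occurrence of $T_0$, so none is a prefix of another. Consequently the intervals $T^n[-1,2]$ are pairwise disjoint.

Given a nonnegative measure $\omega$ on $[0,1]$, the equation $\omega'=\omega+\frac12(T_j)_*\omega'$ has the unique finite solution
$$\omega'=\sum_{l\ge0}2^{-l}(T_j^l)_*\omega,$$
which has mass $2|\omega|$. Now let $\omega$ be nonnegative on $[-1,2]$, and let $e\in\mathbb N^L$. Starting from $(T_0)_*\omega$, apply this operation $e_j+1$ times with $T_j$, for $j=1,\dots,L$ in turn. Finitely many auxiliary unknowns thus define
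$$\sum_{n\in\mathbb N^L}B_e(n)\,2^{-|n|}\,T^n_*\omega,\qquad B_e(n)=\prod_{j=1}^L\binom{n_j+e_j}{e_j},\qquad |n|=\sum_j n_j.$$

The polynomials $B_e$ form a basis of $\mathbb Q[n_1,\dots,n_L]$. Each $\zeta_i$ is a rational combination of translated unknowns supported in $[-1,2]$. Apply the construction to these measures and expand each $P_i$ in the basis. We obtain a term equal to
$$\zeta^*=\sum_{n\in\mathbb N^L}2^{-|n|}\,T^n_*\Big(\sum_{i=0}^DP_i(n)\zeta_i\Big),$$
where the series converges in total variation.

The contribution of the $n$th summand to $U_{\zeta^*}$ vanishes outside $T^n[-1,2]$. On this interval, it is a positive multiple of the function in (6) composed with $(T^n)^{-1}$. Since the intervals are disjoint, (6) holds if and only if $U_{\zeta^*}\ge0$ on $[0,1]$. This is expressible by Lemma 3.4(b). The size bound follows from the bounds on $L$ and $\deg p$. $\square$

## 4 Universality of Mixed Nash Equilibria

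Let $r\ge0$. Disjoint nondegenerate closed rational intervals $I_1,\dots,I_r\subseteq[0,1]$ are *windows* of an elementary EPEC if there is a rational $\varepsilon>0$ such that $\sigma_1(I_j)=\varepsilon$ for every $j$ and every equilibrium $\sigma$. The *outcome* of an equilibrium $\sigma$ is
$$(\pi_1,\dots,\pi_r,w)\in\mathcal P^r\times\mathbb R^2 .$$
Here $w$ is its cost vector, and $\pi_j$ is the conditional distribution of $\sigma_1$ on $I_j$, rescaled to $[0,1]$.

Put $Z=\mathcal P^r\times[0,1]^2$. We first realize the set $g(\operatorname{Fix}f)$, for computable maps
$$f:[0,1]^d\to[0,1]^d,\qquad g:[0,1]^d\to Z.$$
Write $g(u)=(\pi_1(u),\dots,\pi_r(u),w(u))$ and $\underline\alpha=1/(2d+2)$.

**Lemma 4.1.** *There is a system involving input measures $\xi_1,\dots,\xi_d$ whose other unknowns include measures $\lambda,\pi_1,\dots,\pi_r$ and scalars $v_1,\dots,v_d,w_1,w_2$, and which has the following properties.*

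*(a) It is solvable for all inputs with masses in $[\underline\alpha,1]$.*

*(b) In every solution, $\lambda$ is Lebesgue measure, $\pi_j\in\mathcal P$ and $v\in[0,1]^d$. The unknowns other than the inputs have total mass at most a fixed integer $B\ge1$.*

*(c) If each $\xi_i$ is concentrated at a point $u_i$, then every solution satisfies $v=f(u)$ and $(\pi_1,\dots,\pi_r,w)=g(u)$.*

*The system and $B$ can be computed from $f$ and $g$. The size is bounded in terms of $d$, $r$ and $\rho$.*

*Proof.* Let $S$ be the set of all vectors
$$\big(u,\ (u_i^2)_i,\ f(u),\ w(u),\ t,\ t^2/2,\ (U_{\pi_j(u)}(t))_j\big),\qquad (u,t)\in[0,1]^{d+1}.$$
It is an effectively compact subset of a unit cube.

Require $\lambda$ to be Lebesgue measure, and require $|\pi_j|=1$. Introduce unknowns $\eta_i,\eta_i'$ with $\eta_i+\eta_i'=\xi_i/\underline\alpha$ and $|\eta_i|=1$. Let $m_i$ and $m_i'$ be scalars equal to the first and second moments of $\eta_i$. Finally, require
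$$\big((m_i)_i,\ (m'_i)_i,\ v,\ w,\ U_{\delta_0}(t),\ U_\lambda(t),\ (U_{\pi_j}(t))_j\big)\in\operatorname{conv}S\quad\text{for all }t\in[0,1].\tag{7}$$
These conditions are expressible by Lemmas 3.4 and 3.5. Note that $U_{\delta_0}(t)=t$ and $U_\lambda(t)=t^2/2$.

For (a), take $\eta_i=\xi_i/|\xi_i|$. Let $v$ and $(\pi_1,\dots,\pi_r,w)$ be the averages of $f$ and $g$ under $\eta_1\otimes\dots\otimes\eta_d$. For each $t$, the vector in (7) is then an average of points of $S$. The mass of this solution, including the auxiliary unknowns, has a bound $B$ independent of the inputs. We add the bound as a further test, and (b) follows.

For (c), we have $\eta_i=\delta_{u_i}$. Fix $t$, and represent the vector in (7) as a convex combination of points of $S$. In this combination, the $d+1$ parameters have means $u_1,\dots,u_d,t$ and variances zero. Only the point with parameters $(u,t)$ can therefore occur. Thus $v=f(u)$, $w=w(u)$, and $U_{\pi_j}=U_{\pi_j(u)}$ on $[0,1]$. Taking right derivatives gives $\pi_j=\pi_j(u)$. $\square$

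In the next construction, leader 1 proposes a solution of this system and leader 2 checks it. Leader 2 also returns the output $v$ to leader 1 as the input.

**Proposition 4.2.** *From $f$ and $g$ one can compute a coercive elementary EPEC, with ratios in $\{\kappa_1,\kappa_2\}$ and with $r$ windows, whose set of outcomes is $g(\operatorname{Fix}f)$. The number $m$ is bounded in terms of $d$, $r$ and $\rho$.*

*Proof.* Replace $f$ by $(u,u')\mapsto(f(u),w_1(u))$ and $g$ by $(u,u')\mapsto g(u)$. This leaves $g(\operatorname{Fix}f)$ unchanged. We may therefore assume that $w_1(u)=u_d$ at every fixed point. By Lemma 3.3, it suffices to construct a block game.

Write the tests of Lemma 4.1, together with the trivial test $0\le0$, as
$$\Phi_b(\tau,\xi;t)=\sum_k\int\varphi_{kb}(s,t)\,d\tau_k(s)+\sum_{i=1}^d\int\varphi'_{ib}(s,t)\,d\xi_i(s)-\chi_b\le0 .$$
Choose a rational $\varepsilon>0$ with $\varepsilon B<\underline\alpha$.

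The blocks of each leader form groups $0,\dots,d$, and each group $i\ge1$ is a single block. Group $0$ of leader 1 has one block for each unknown $\tau_k$, and one idle block. Group $0$ of leader 2 has one block for each test. Define base costs $J_1,J_2$ by the following table, with zero costs in all other cases.

| Leader 1, at $s$ | Leader 2, at $t$ | $J_1$ | $J_2$ |
|---|---|---|---|
| block of $\tau_k$ | test $b$ | $\varphi_{kb}/\varepsilon$ | $\chi_b-\varphi_{kb}/\varepsilon$ |
| idle block | test $b$ | $0$ | $\chi_b$ |
| group $i\ge1$ | test $b$ | $0$ | $\chi_b-\varphi'_{ib}$ |
| block of $\lambda$ | group $i\ge1$ | $0$ | $(t-s)^+$ |
| block of $v_i$ | group $i\ge1$ | $0$ | $-t$ |
| group $i\ge1$ | the same group $i$ | $\lvert s-t\rvert$ | $0$ |

Let $\Gamma\ge1$ be a rational bound for $|J_1|$ and $|J_2|$, and put $W=2\Gamma/\underline\alpha$. Whenever the two leaders choose groups with the same index, add $W$ to $J_1$ and subtract $W$ from $J_2$.

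Let $\sigma$ be an equilibrium. Let $\alpha_i$ and $\beta_i$ be the probabilities of group $i$ under $\sigma_1$ and $\sigma_2$. Denote the restriction of $\sigma_1$ to the block of the $k$th unknown by $\varepsilon\tau_k$, and its restriction to group $i\ge1$ by $\xi_i$.

*Step 1: every group is used.* Comparing costs across groups gives
$$\alpha_i>0\ \Rightarrow\ \beta_i\le\min_k\beta_k+\underline\alpha,\qquad \beta_i>0\ \Rightarrow\ \alpha_i\ge\max_k\alpha_k-\underline\alpha\ge\underline\alpha .$$
Apply both implications to an index maximizing $\beta_i$. Since this maximum is at least $2\underline\alpha$, all $\beta_k$ are at least $\underline\alpha$. By the second implication, so are all $\alpha_k$.

*Step 2: every test holds.* By Lemma 4.1, there is a solution $\tau'$ for the input $\xi$, of mass at most $B$. Leader 1 can replace $\varepsilon\tau$ by $\varepsilon\tau'$ and put the rest of the mass $\alpha_0$ on the idle block. Let $\sigma_2^0$ be the restriction of $\sigma_2$ to group $0$. Since the deviation is not profitable,
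$$\int\Phi_b(\tau,\xi;t)\,d\sigma_2^0(b,t)\le\int\Phi_b(\tau',\xi;t)\,d\sigma_2^0(b,t)\le0 .$$
The cost of the action $(b,t)$ to leader 2 is $-W\alpha_0-\Phi_b(\tau,\xi;t)$. Hence the nonzero measure $\sigma_2^0$ is concentrated on maximizers of $\Phi$. The maximum is therefore at most zero, and it equals zero because of the trivial test. Thus $\tau$ solves the system, and leader 2 has equilibrium cost $-W\alpha_0$.

*Step 3: the fixed point.* By Lemma 4.1(b), the cost of leader 2 at the point $t$ of group $i\ge1$ is
$$-W\alpha_i+\varepsilon\,(t^2/2-v_it).$$
Its unique minimizer is $t=v_i$, so $\sigma_2$ restricts to $\beta_i\delta_{v_i}$ on this group. The cost of leader 1 in group $i$ is then $W\beta_i+\beta_i|s-v_i|$. Hence $\xi_i=\alpha_i\delta_{v_i}$. By Lemma 4.1(c), the point $u=v$ is fixed by $f$, and $(\pi_1,\dots,\pi_r,w)=g(u)$.

The idle block has probability at least $\underline\alpha-\varepsilon B>0$, and its cost is $W\beta_0$. The optimal cost in group $i\ge1$ is $W\beta_i$. These costs must agree. Thus every $\beta_i$ equals $1/(d+1)$, and leader 1 has equilibrium cost $W/(d+1)$.

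*Step 4: every fixed point occurs.* Let $f(u)=u$. Define $\alpha$ by
$$\alpha_i=\alpha_0-\frac{\varepsilon u_i^2}{2W}\quad(i\ge1),\qquad\sum_{i=0}^d\alpha_i=1 .$$
All $\alpha_i$ are at least $\underline\alpha$. Let leader 1 play $\xi_i=\alpha_i\delta_{u_i}$, together with $\varepsilon\tau$ for a solution $\tau$ with this input. The remaining mass goes to the idle block. Let leader 2 put mass $1/(d+1)$ on the trivial test and on the point $u_i$ of each group $i\ge1$.

Every action of leader 1 then costs at least $W/(d+1)$, and every action of leader 2 costs at least $-W\alpha_0$. Equality holds for the actions used. So this profile is an equilibrium.

*Step 5: the cost vector.* To the cost of leader 1, add
$$-\frac W{d+1}+(d+1)\,t\,\mathbf 1\{\text{leader 2 is in group }d\}.$$
To the cost of leader 2, add
$$W\,\mathbf 1\{\text{leader 1 is in group }0\}+\varepsilon^{-1}\mathbf 1\{\text{leader 1 is in the block of }w_2\}.$$
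Each addition depends only on the rival's action, so the equilibria do not change. The cost vector becomes $(u_d,w_2(u))=w(u)$. The blocks of $\pi_1,\dots,\pi_r$ have probability $\varepsilon$ and serve as the windows. The outcome is therefore $g(u)$. $\square$

Although $Z$ is infinite-dimensional when $r\ge1$, three coordinates suffice. The fibers in the following proof are the sets constructed in [1].

**Lemma 4.3.** *Let $F\subseteq Z$ be effectively closed, and let it contain a nonempty connected effectively closed set $C$. Then $F=g(\operatorname{Fix}f)$ for some computable maps $f:[0,1]^3\to[0,1]^3$ and $g:[0,1]^3\to Z$.*

*Proof.* There is a computable surjection $\psi:[0,1]\to Z$. Indeed, split the digits of a point of the Cantor set into countably many binary expansions. Two of them give $w$. The others specify, for each $\pi_j$ and each finite binary word, the conditional probability of the next binary digit. This maps the Cantor set onto $Z$, and we extend the map affinely across the gaps.

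Define
$$g(a,b,c)=(1-c)\psi(a)+c\,\psi(b),$$
$$Y=\{(a,b,c)\in[0,1]^3:\ c\in\{0,1\}\ \text{ or }\ \psi(a)=\psi(b)\}.$$
The set $Y$ is effectively compact. For $z\in Z$ and $A=\psi^{-1}(z)$, the fiber of $g|_Y$ over $z$ is
$$(A\times[0,1]\times\{0\})\ \cup\ (A\times A\times[0,1])\ \cup\ ([0,1]\times A\times\{1\}).$$
It is nonempty. It is also path connected, because the middle set joins every segment of the first set to every segment of the third.

A continuous surjection between compact metric spaces with connected fibers has connected preimages of connected closed sets. Hence $Y\cap g^{-1}(C)$ is a nonempty connected effectively closed subset of the effectively closed set $Y\cap g^{-1}(F)$. By Proposition 2.3, the latter set is $\operatorname{Fix}f$ for a computable $f$. Its image under $g$ is $F$. $\square$

For the converse, we carry the index argument of Miller [21] over to the Hilbert cube.

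**Lemma 4.4.** *The equilibrium set $\mathcal N$ of a computable game is effectively compact and contains a nonempty connected effectively closed subset.*

*Proof.* Rescale the strategy sets into unit cubes. By listing all moments, identify the set $\Sigma$ of profiles with a compact convex subset of $[0,1]^{\mathbb N}\subset H=[-1,2]^{\mathbb N}$, equipped with the norm $\|z\|^2=\sum_k4^{-k}z_k^2$. Finitely supported rational profiles give computable finite nets of $\Sigma$ of any accuracy. By strong convexity of the squared distance, the nearest point projection $\Pi:H\to\Sigma$ is computable.

Let $(x_{\nu j})_j$ enumerate the rational points of $X^\nu$. Define the Nash map $\Xi:\Sigma\to\Sigma$ by
$$a_{\nu j}=2^{-j}\big(\Theta_\nu(\sigma)-\Theta_\nu(x_{\nu j},\sigma_{-\nu})\big)^+,\qquad \Xi_\nu(\sigma)=\frac{\sigma_\nu+\sum_ja_{\nu j}\delta_{x_{\nu j}}}{1+\sum_ja_{\nu j}} .$$
At a fixed point all $a_{\nu j}$ vanish, since otherwise $\sigma_\nu$ would be a mixture of actions strictly better than itself. Thus $\mathcal N$ is the fixed point set of the computable map $G=\Xi\circ\Pi$, and it is effectively compact.

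A *cylinder* is a subset of $H$ obtained by restricting finitely many coordinates to a finite union of nondegenerate closed rational boxes. Call it *isolating* if its boundary misses $\mathcal N$. The isolating cylinders can be enumerated as $A_1,A_2,\dots$. By compactness, their intersections with $\mathcal N$ give all nonempty relatively open and closed subsets of $\mathcal N$.

Each such subset has a fixed point index. The index is additive, vanishes on the empty set, and equals $1$ on $\mathcal N$ [9]. It is also computable. Indeed, we can find a positive lower bound for $\|z-G(z)\|$ on the boundary of an isolating cylinder. We then truncate $G$ to so many coordinates that the cylinder depends only on them and the truncation error is below this bound. The index equals the Brouwer index of the truncated map.

Put $\mathcal N_0=\mathcal N$. Let $\mathcal N_j=\mathcal N_{j-1}\cap A_j$ if this set has nonzero index, and let $\mathcal N_j=\mathcal N_{j-1}\setminus A_j$ otherwise. Each $\mathcal N_j$ has nonzero index and is cut out by an isolating cylinder that we can compute. Hence $C=\bigcap_j\mathcal N_j$ is nonempty and effectively closed.

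The set $C$ is an intersection of open and closed subsets of $\mathcal N$, and no such subset splits it. It is therefore a quasi-component of the compact metric space $\mathcal N$, and so it is connected. $\square$

We can now establish the main result.

**Theorem 4.5.** *Let $r\ge0$, and let $\kappa_1,\kappa_2$ be nonzero rational numbers with $|\kappa_1|\ne|\kappa_2|$. There is an integer $m_0=m_0(r,\kappa_1,\kappa_2)$ such that the following are equivalent for every $F\subseteq\mathcal P^r\times\mathbb R^2$.*

*(a) $F$ is the set of outcomes of an elementary EPEC with $r$ windows.*

*(b) $F$ is the image of the equilibrium set of a computable game under a map that is computable on that set.*

*(c) $F$ is effectively compact and contains a nonempty connected effectively closed subset.*

*(d) $F$ is the set of outcomes of a coercive elementary EPEC with $r$ windows, ratios in $\{\kappa_1,\kappa_2\}$, and $m\le m_0$.*

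*Proof.* (a)$\Rightarrow$(b). The cost vector is computable from $\sigma$. Let $\phi$ be a power of the rescaled coordinate on a window $I$. Both $\int_I\phi\,d\sigma_1$ and $\int_I(1-\phi)\,d\sigma_1$ are decreasing limits of integrals of computable continuous functions. Their sum is $\varepsilon$, so both can be computed from $\sigma$. Hence the outcome map is computable on the equilibrium set.

(b)$\Rightarrow$(c). This follows from Lemma 4.4, since computable maps preserve effective compactness and connectedness.

(c)$\Rightarrow$(d). An increasing rational affine change of the costs reduces the claim to the case $F\subseteq Z$. Apply Lemma 4.3, and then Proposition 4.2 with $d=3$.

(d)$\Rightarrow$(a) is immediate. $\square$

**Corollary 4.6.** *(a) For every computable game with $N\ge2$ players and strategy sets $[0,1]$, there is an elementary EPEC with $N$ windows whose outcomes are exactly the tuples*
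$$(\pi_1,\dots,\pi_N,\ \Theta_1(\pi),\ \Theta_2(\pi)),$$
*where $\pi$ ranges over the equilibria of the given game and $\Theta_\nu$ are its costs. The number of complementarity constraints is bounded in terms of $N$ alone.*

*(b) A subset of $\mathbb R^2$ is the set of equilibrium cost vectors of an elementary EPEC if and only if it is effectively compact and contains a nonempty connected effectively closed subset.*

*Proof.* Apply Theorem 4.5 with ratios $2$ and $1$, taking $r=N$ and $r=0$, respectively. $\square$

## 5 Convergence of Smoothed Equilibria

For scalar leaders, and under a growth condition, smoothing reduces the equilibrium problem to a finite-dimensional one.

**Proposition 5.1.** *Let (1) have rational data, polynomial objectives, and nondegenerate compact intervals $X^\nu$.*

*(a) Let $\mu>0$ be rational. Suppose that, for each $\nu$, $\Theta_{\nu,\mu}(x)\to+\infty$ as $x^\nu\to+\infty$, uniformly for $x^{-\nu}\in X^{-\nu}$. Then every equilibrium of the smoothed game has finite support, and an algorithm finds one with algebraic atoms and weights. The hypothesis holds for every coercive elementary EPEC.*

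*(b) As $\mu\to0$, every weak accumulation point of equilibria of the smoothed games is an equilibrium of (1).*

*Proof.* (a) Write $z=My+\sum_jK_jx^j+q$. At a solution of the smoothed system, the Jacobian of $(y_iz_i)_i$ with respect to $y$ is $\operatorname{diag}(z)+\operatorname{diag}(y)M$. This is a P-matrix, so $y_\mu$ is real analytic.

Since $X^{-\nu}$ is compact, $\Theta_{\nu,\mu}(\cdot,\sigma_{-\nu})$ is real analytic on $\mathbb R$. By hypothesis it is not constant. It therefore has finitely many minimizers on $X^\nu$, which proves that the supports are finite.

An equilibrium exists by [11]. For each $k$, the equilibria with at most $k$ atoms per leader form a semialgebraic set defined over $\mathbb Q$. Quantifier elimination [8] finds the first $k$ for which this set is nonempty, and an algebraic point in it. The last assertion follows from (2) and Proposition 2.1.

(b) By Proposition 2.1, $\Theta_{\nu,\mu}\to\Theta_\nu$ uniformly on the strategy sets. The equilibrium inequalities pass to weak limits. $\square$

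Fix an algorithm as in (a). For a coercive elementary EPEC, let $w^\mu$ be the cost vector of the smoothed equilibrium that it returns.

**Theorem 5.2.** *Let $\mathcal C$ be the class of coercive elementary EPECs with ratios in $\{\kappa_1,\kappa_2\}$, with $m\le m_0(0,\kappa_1,\kappa_2)$, and with all equilibrium cost vectors in $[0,1]^2$.*

*(a) Some problem in $\mathcal C$ has no computable equilibrium cost vector. In particular, none of its equilibria is computable, and neither is any accumulation point of its smoothed equilibria as $\mu\to0$.*

*(b) No algorithm returns, for every problem in $\mathcal C$, a rational number at distance less than $1/2$ from an equilibrium cost of leader 1. In particular, no algorithm selects a rational $\mu>0$ such that $w^\mu$ is within $1/3$ of an equilibrium cost vector.*

*(c) Let $(\epsilon_k)$ be a computable sequence of positive rational numbers tending to zero. Some problem in $\mathcal C$ has a unique equilibrium cost vector $w^*$ and satisfies*
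$$w^{1/k}\to w^*,\qquad \|w^{1/k}-w^*\|>\epsilon_k\quad\text{for infinitely many }k.$$

*Proof.* (a) Let $A\subseteq[0,1]$ be a nonempty effectively closed set without computable points. For example, take the sets separating two recursively inseparable recursively enumerable sets, coded in the Cantor set. As in the construction of Orevkov and Baigger [22, 1], the set
$$(A\times[0,1])\cup([0,1]\times A)$$
is connected and effectively compact, and has no computable point. Apply Theorem 4.5 with $r=0$, and then Proposition 5.1(b).

(b) For a Turing machine $e$, put $a_e=2^{-T}$ if it halts at time $T$ with output $1$. Put $a_e=-2^{-T}$ if it halts at time $T$ with output $0$, and $a_e=0$ otherwise. The real number $a_e$ is computable uniformly in $e$. Apply Proposition 4.2 on $[0,1]^3$ to
$$f(u)=\big(\min\{1,(u_1+a_e)^+\},\,0,\,0\big),\qquad g(u)=(u_1,u_1).$$
This computes a problem in $\mathcal C$ from $e$.

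If the machine outputs $0$, leader 1 has cost $0$ in every equilibrium. If it outputs $1$, this cost is $1$. Comparing the supposed approximation with $1/2$ would give a recursive separation of these two sets of machines, which is impossible. The second assertion follows because $w^\mu$ is computable from the data and $\mu$.

(c) Enumerate the coercive elementary EPECs as $E_0,E_1,\dots$, with each appearing infinitely often. We construct nested closed intervals $Q_j$ of length $4^{-j}$, starting with $Q_0=[0,1]$.

At stage $j$, choose a positive integer $k_j$, larger than all earlier choices, with $\epsilon_{k_j}<4^{-j-1}$. Compute the first component $b_j$ of $w^{1/k_j}$ for $E_j$. It is algebraic, so we can compare it exactly with the midpoint of $Q_j$. Let $Q_{j+1}$ be the leftmost quarter of $Q_j$ if $b_j$ is at least the midpoint, and the rightmost quarter otherwise.

The common point $a$ of these intervals is computable, and $|a-b_j|>\epsilon_{k_j}$ for every $j$. By Theorem 4.5, some problem in $\mathcal C$ has $w^*=(a,a)$ as its only equilibrium cost vector. It equals $E_j$ for infinitely many $j$, which gives the lower bound. Convergence follows from compactness and Proposition 5.1(b). $\square$

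## 6 Examples

**Example 6.1.** The game of Pang and Fukushima [23] has the costs
$$\Theta_1=\tfrac12x^1+(1-x^1-x^2)^+,\qquad\Theta_2=-\tfrac12x^2-(1-x^1-x^2)^+$$
on $[0,1]^2$, and it has no pure equilibrium. It is elementary with the single ratio $1$, so Proposition 3.2 applies. In one equilibrium, each leader plays $0$ and $1$ with equal probabilities.

**Example 6.2.** With the ratios $1$ and $2$, every computable singleton is a set of outcomes. For instance, there is an elementary EPEC in which every equilibrium has the cost vector $(e,\log 2)$, and in which leader 1 always has a density proportional to $\exp(-s^2)$ on a rescaled window.

**Example 6.3.** Every effectively compact planar set containing a computable point is the set of equilibrium cost vectors of an elementary EPEC. The Mandelbrot set is one example.

Effective compactness alone is not sufficient. Let $A$ be as in the proof of Theorem 5.2(a). A nonempty connected effectively closed subset of $A\times\{0\}$ would be a singleton, and its point would be computable. Hence $A\times\{0\}$ is not the cost set of any computable two-player game.

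## 7 Conclusions

We have characterized the mixed equilibrium outcomes of elementary EPECs. Two scalar leaders with linear objectives and a bounded number of shared diagonal complementarity constraints reproduce the equilibria of every computable game on $[0,1]^N$. Two ratios of different absolute values suffice, whereas a single absolute value always gives a finitely supported rational equilibrium. For coercive elementary problems, smoothing yields exactly solvable games and correct accumulation points, but no general effective bound on the distance to an equilibrium.

We have not estimated $m_0$, which comes from a universal Diophantine equation. We also leave open whether universality persists when each leader's objective has a strictly convex quadratic term, as in the numerical examples of [16].
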